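\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\EV}{\mathbb E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\Rq}{\mathcal R_{\rm QAOA}}
\newcommand{\Ra}{\mathcal R_{\mathcal A}}
\newcommand{\Ch}{\widehat C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}

\title{Fixed-Angle QAOA Inherits the Quartic Speedup of the\\ Kikuchi Method for Even-Order Spiked Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

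\begin{abstract}
Zhou, Basso and Mei analyzed the constant-depth quantum approximate optimization algorithm (QAOA) on spiked $q$-tensors, and asked whether polynomial depth can surpass the classical threshold $n^{(q-2)/4}$. We study the standard $n$-qubit QAOA with instance-independent angles in $[-1,1]$, at signal-to-noise ratios up to $n^q$. For $q\ge3$, we prove that it reproduces the correlation with the signal achieved by any quantum circuit that queries the coefficients of the cost, uses at most $c_*n$ qubits, and has $T\le e^{c_*n}$ gates. Here $c_*>0$ is a small constant, and the depth is $n^{O(1)}T^{1+\zeta}$ for any fixed $\zeta>0$.

Since this overhead is almost linear in $T$, it preserves polynomial quantum speedups. For even $q\ge4$ and each fixed multiple $\ell$ of $q$, the QAOA reaches mean squared overlap $1-\delta$ at signal-to-noise ratio $O_\delta((n/\ell)^{(q-2)/4})$ with depth $n^{\ell/4+O(1)}$. Up to a fixed polynomial, this is the fourth root of the dimension of the level-$\ell$ Kikuchi matrix. In particular, polynomial depth goes below $n^{(q-2)/4}$ by any constant factor. The simulation also limits what can be proved against the QAOA: for $q\ge3$, a superpolynomial depth lower bound at any diverging signal-to-noise ratio in our range would imply $\mathsf{NP}\not\subseteq\mathsf{L}/\mathrm{poly}$.
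\end{abstract}

\section{Introduction}

In the spiked tensor model, a hidden vector $u\sim{\rm Unif}(\{\pm1\}^n)$ is to be estimated from
\begin{equation}\label{eq:model}
Y=\frac{\lambda_n}{n^{q/2}}\,u^{\otimes q}+\frac1{\sqrt n}\,W ,
\end{equation}
where $W\in(\mathbb R^n)^{\otimes q}$ has independent $\cN(0,1)$ entries and $\lambda_n$ is the signal-to-noise ratio (SNR). An estimator $\hat u\in\{\pm1\}^n$ achieves \emph{weak recovery} if $\liminf_n\EV\langle\hat u,u\rangle^2/n^2>0$. With unlimited computation a large constant SNR suffices. Known polynomial-time algorithms need an SNR of order $n^{(q-2)/4}$, the threshold of tensor unfolding \cite{MR14}.

Zhou, Basso and Mei \cite{ZBM24} initiated the study of the QAOA \cite{FGG14} on this model. They proved that one step has threshold $n^{(q-1)/2}$, and derived heuristically that a constant number of steps cannot go below $n^{(q-2)/2}$. To approach $n^{(q-2)/4}$, they proposed running the QAOA on the unfolded tensor, with $n^{q/2}$ qubits. They left open their motivating question: what does the QAOA achieve when its depth grows with $n$, and can it pass the classical threshold?

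There is a natural benchmark for this question. The level-$\ell$ Kikuchi method \cite{WEM19,Has20,KX25} works at SNR of order $(n/\ell)^{(q-2)/4}$, using a matrix of dimension $\binom n\ell$. Quantum algorithms carry it out in time $n^{\ell/4+O(1)}$ for fixed $\ell$ \cite{Has20,SOKB25}. These algorithms read individual entries, do arithmetic, and use amplitude amplification. The QAOA has only two global controls, and angles fixed in advance contain no information about which qubit is which.

\paragraph{Our contribution.}
We show that the QAOA nevertheless meets this benchmark. We use the usual cost, mixer and initial state, with no ancillas and no postprocessing. The angles lie in $[-1,1]$ and do not depend on $Y$ or $u$. Throughout, $q$ is fixed and $\lambda_n\le n^q$.

Theorem~\ref{thm:sim} is a simulation theorem for every $q\ge3$. A circuit on a small constant fraction of $n$ qubits, with $T\le e^{c_*n}$ gates and query access to the cost coefficients, can be run inside the QAOA at depth $n^{O(1)}T^{1+\zeta}$. The exponent $1+\zeta$ is the main difficulty. An overhead of $T^4$ would already erase the quantum speedup.

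Theorem~\ref{thm:kik} applies this to even $q\ge4$. For multiples $\ell$ of $q$ up to a small power of $n$, it gives overlap close to one at the level-$\ell$ Kikuchi SNR, with depth $n^{O(1)}(n\ell)^{(1+\zeta)\ell/4}$. So polynomial depth passes the unfolding threshold by any constant factor, and subexponential depth passes it by a power of $n$. In contrast, the unfolded QAOA has vanishing overlap with the unfolded signal at every depth once $\lambda_n\le n^{(q-2)/4}/\sqrt2$ (Proposition~\ref{prop:unfold}).

We do not improve the exponent $(q-2)/4$ at polynomial depth. We show that the QAOA can improve it exactly when polynomial-size quantum query circuits on $O(n)$ qubits can (Corollary~\ref{cor:equiv}), and that ruling this out would separate $\mathsf{NP}$ from $\mathsf L/\mathrm{poly}$ (Corollary~\ref{cor:barrier}).

\section{Background and related work}

\subsection{Algorithms for the spiked tensor model}

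\paragraph{The Kikuchi method.}
Let $q$ be even, and let $y=(y_S)$ be indexed by the $q$-subsets of $[n]$. The level-$\ell$ Kikuchi matrix $\cK(y)$ is indexed by $\ell$-subsets. Its $(I,I')$ entry is $y_{I\triangle I'}$ if $|I\triangle I'|=q$, and zero otherwise. Wein, El Alaoui and Moore \cite{WEM19} introduced it, together with a rounding step based on a voting matrix. Kothari and Xu removed a logarithm from the analysis by proving the following \cite[Theorem 1.8]{KX25}. For even $q\ge4$ there are $a_0,C_q>0$ such that, for $\ell<n^{a_0}$ and independent standard Gaussians $g_S$,
\begin{equation}\label{eq:KX}
\|\cK(g)\|\le C_q\,(n\ell)^{q/4}\sqrt\ell\qquad\text{with probability }1-o(1).
\end{equation}

\paragraph{Quantum and general-purpose algorithms.}
Hastings \cite{Has20} found a bosonic version of this hierarchy and a quartic quantum speedup for it, using an initial state built from copies of the data. Schmidhuber, O'Donnell, Kothari and Babbush \cite{SOKB25} developed the same approach for Kikuchi matrices. Further accelerations of both the classical and the quantum method are studied in \cite{Has26}. Among general-purpose classical heuristics, Glauber dynamics with annealing and averaging has recently been shown to reach the algorithmic threshold \cite{DS26}.

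\subsection{The QAOA and query circuits}

Let $C(z)=\langle Y,z^{\otimes q}\rangle/n^{(q-2)/2}$, viewed as a diagonal operator, and let $B=\sum_jX_j$. The depth-$p$ QAOA state is
\[
\ket{\gamma,\beta}=e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}\ket+^{\otimes n}.
\]
Measuring it gives $z\in\{\pm1\}^n$ and the overlap $\Rq=\langle z,u\rangle/n$. Expectations are over the instance and the measurement. A \emph{fixed schedule} is a vector $(\gamma,\beta)\in[-1,1]^{2p}$ that may depend on $n,q,\lambda_n$, but not on $Y$ or $u$.

Write $z_S=\prod_{j\in S}z_j$, and define $Z_S$ and $X_S$ likewise. We expand the rescaled cost as
\[
\Ch(z):=n^{(q-1)/2}C(z)=\sum_{|S|\le q}c_Sz_S .
\]
Let $N_S$ count the tuples in $[n]^q$ in which exactly the elements of $S$ occur an odd number of times. Thus $N_S=q!$ when $|S|=q$. Given $u$, the \emph{couplings} $c_S$ are independent, with
\begin{equation}\label{eq:law}
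c_S\sim\cN\big(N_S\,\lambda_n n^{-(q-1)/2}u_S,\;N_S\big).
\end{equation}
They form a sufficient statistic for $u$.

A \emph{query circuit} $\mathcal A$ on $m$ qubits starts in $\ket+^{\otimes m}$ and ends with a measurement $x\in\{\pm1\}^m$. Its gates are arbitrary instance-independent two-qubit gates, and queries $e^{-itc_SZ_k}$ with $S\ne\emptyset$, $k\in[m]$ and $|t|\le1$. Its \emph{size} is the number of gates. For $m\le n$ its overlap is $\Ra=\frac1m\sum_{k\le m}x_ku_k$. Neither circuits nor schedules are required to be uniform in $n$.

\paragraph{Related results on the power of the QAOA.}
Lloyd \cite{Llo18} and Morales, Biamonte and Zimbor\'as \cite{MBZ20} proved universality for specially designed cost Hamiltonians. Ko{\ss}mann et al.\ \cite{KBL22} showed that Lie-algebraic universality is generic. There the angles may depend on the instance, and no efficient depth bound follows. Herman et al.\ \cite{HOB26} proved a depth hierarchy for designed oracle costs. A recent preprint \cite{OAI26} shows that fixed angles approach the Sherrington--Kirkpatrick ground-state energy when $n\to\infty$ before $p\to\infty$. In our setting the cost is given and random, its couplings are unknown to the schedule, and the depth must be controlled almost exactly.

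\section{Main results}

\subsection{Simulation of query circuits with almost linear overhead}

\begin{theorem}[Simulation by a fixed schedule]\label{thm:sim}
For every $q\ge3$ there are constants $c_*,\kappa>0$ such that the following holds. Fix $\zeta>0$ and let $0\le\lambda_n\le n^q$. Let $\mathcal A=\mathcal A_n$ be a query circuit with $m\le c_*n$ qubits and size $1\le T\le e^{c_*n}$.
\begin{enumerate}
\item[(a)] For large $n$ there is a fixed schedule of depth at most $n^\kappa T^{1+\zeta}$ with
\[
\EV[\Rq^2]\ge(m/n)^2\,\EV[\Ra^2]-o(1).
\]
\item[(b)] If also $m/n\to\mu>0$ and $\lambda_n\to\infty$, there is a fixed schedule with the same depth bound and
\[
\EV|\Rq|\ge(1-\mu)\,\EV\big[|\Ra|^{q-1}\big]-\mu-o(1).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:sketch} outlines the proof, and Appendices~\ref{app:sim}--\ref{app:logic} give it in full. The exponent $\kappa$ is large, but it depends only on $q$.

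\begin{remark}[Signal boosting]
The schedule in (b) runs the circuit and then applies one more layer, which spreads the answer from $m$ qubits to the others. This is the boosting mechanism of \cite[Theorem 2]{ZBM24}. We analyze it afresh because our input state depends on the noise.
\end{remark}

\subsection{Recovery below the unfolding threshold}

\begin{theorem}[Kikuchi tradeoff at fourth-root depth]\label{thm:kik}
For every even $q\ge4$ there are $a,\kappa'>0$, and for every $\delta>0$ there is $K=K(q,\delta)$, such that the following holds. Fix $\zeta>0$. Let $\ell=\ell_n\le n^a$ be a positive multiple of $q$, and suppose
\[
K\,(n/\ell)^{(q-2)/4}\le\lambda_n\le n^q .
\]
For large $n$ there is a fixed schedule of depth
\[
p\le n^{\kappa'}(n\ell)^{(1+\zeta)\ell/4}
\]
with $\EV[\Rq^2]\ge1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:kik}.

\begin{remark}[Three regimes]
For fixed $\ell$, taking $\zeta=1/\ell$ gives $p=O(n^{\ell/4+\kappa'+1})$. Hence for every constant $\epsilon>0$, polynomial depth suffices at $\lambda_n=\epsilon n^{(q-2)/4}$. If $\ell\to\infty$ and $\ell=n^{o(1)}$, then depth $\binom n\ell^{1/4+o(1)}$ suffices. If $\ell\approx n^a$, the SNR is $O(n^{(1-a)(q-2)/4})$ and the depth is $\exp(O(n^a\log n))$.
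\end{remark}

\begin{remark}[Meaning of the speedup]
As in \cite{Has20,SOKB25}, the speedup is measured against classical linear algebra on the Kikuchi matrix of the same level. We have not optimized $K$, and we claim no separation from all classical algorithms.
\end{remark}

\paragraph{Comparison with the unfolded QAOA.}
For even $q$, the unfolded QAOA of \cite{ZBM24} reshapes $Y$ into an $N\times N$ matrix $\overline Y$, where $N=n^{q/2}$. It runs on $N$ qubits with cost proportional to $\bar z^\top\overline Y\bar z$, and aims to correlate its output $\bar z$ with $\bar u=u^{\otimes q/2}$.

\begin{proposition}[Limit of unfolding at any depth]\label{prop:unfold}
Let $q$ be even and $\lambda_n\le n^{(q-2)/4}/\sqrt2$. For any depths and any instance-independent real angles, the unfolded QAOA satisfies $\EV\langle\bar z,\bar u\rangle^2/N^2\to0$.
\end{proposition}

So although unfolding helps at small depth, it discards structure that the original QAOA can use at large depth.

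\subsection{How much further the threshold can move}

\begin{corollary}[Equivalence with linear-space circuits]\label{cor:equiv}
Let $q\ge3$ and $\lambda_n\le n^q$. A fixed schedule of depth $p$ is a query circuit on $n$ qubits of size $O(pn^q)$. Conversely, suppose that query circuits on $O(n)$ qubits, of size $T=e^{o(n)}$, achieve weak recovery at SNR $\lambda_n$ with their first $n$ output bits. Then there is a constant integer $b$ such that, for every $\zeta>0$, fixed schedules of depth $O(n^{\kappa}T^{1+\zeta})$ achieve weak recovery in dimension $bn$ at SNR $b^{(q-1)/2}\lambda_n$.
\end{corollary}

\begin{corollary}[Barrier to depth lower bounds]\label{cor:barrier}
Let $q\ge3$, $\lambda_n\to\infty$ and $\lambda_n\le n^q$. If no fixed schedules of polynomial depth achieve weak recovery at SNR $\lambda_n$, then $\mathsf{NP}\not\subseteq\mathsf L/\mathrm{poly}$.
\end{corollary}

Appendix~\ref{app:cor} proves both corollaries and Proposition~\ref{prop:unfold}.

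\section{Sketch of the techniques}\label{sec:sketch}

\paragraph{The noise supplies addresses.}
The couplings $c_S$ with $|S|=q$ are distinct at inverse-polynomial resolution. We use their rounded values as labels. A qubit can then be addressed as ``the site shared by the sets with labels $a$ and $a'$, if there is one''. Most addresses are vacant, and the schedule does not know which. Barrington's commutator construction \cite{Bar89,AMP02} nevertheless lets it act on the $i$-th site in a canonical order. From there, standard refocusing gives an exact universal gate set.

\paragraph{Commutators recognize subcubes.}
To build an addressed gate, we view $B$ as the adjacency matrix of the hypercube. Conjugation by a cost layer multiplies each directed edge by a phase given by its energy difference. An alternating sum of these differences over a $q$-dimensional subcube isolates one coupling. Nested commutators of edge operators compute inner products between edges, and these inner products determine whether the edges form a subcube. This would give the addressed gate exactly if we could force different factors of a commutator to use the same edge.

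\paragraph{Idle qubits remove the unwanted terms.}
One could enforce these coincidences by averaging over many cost angles. The natural ways of doing so cost a fixed power of the inverse error, which would destroy the speedup. We instead choose a single tuple of angles for which every unwanted term scrambles almost all qubits. If most qubits are kept in $\ket+$, such a term creates a linear number of excitations of $B$, up to an exponentially small amplitude. The wanted term creates at most $q$. A linear combination of $2n+1$ mixer conjugations separates the two. The result is a Hamiltonian with polynomially many terms and exponentially small error. High-order product formulas then implement each gate to accuracy $1/T$ at cost $n^{O(1)}T^{\zeta}$.

\section{Discussion}

At constant depth, the analysis of \cite{ZBM24} places the QAOA alongside tensor power iteration. At large polynomial depth and $q\ge3$, its weak recovery threshold is that of linear-space quantum query circuits, up to constants. Our schedules are compiled programs, and we do not expect variational training to find them. It would be interesting to know whether a smooth schedule passes the unfolding threshold, and how small $\kappa$ can be. Theorem~\ref{thm:sim} covers odd $q$, but we have constructed the circuit for Theorem~\ref{thm:kik} only for even $q$.

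\begin{thebibliography}{99}\small
\bibitem{AMP02} F. Ablayev, C. Moore, C. Pollett. Quantum and stochastic branching programs of bounded width. ICALP 2002.
\bibitem{Bar89} D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. J. Comput. Syst. Sci. 38 (1989).
\bibitem{Ben89} C. Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput. 18 (1989).
\bibitem{BHMT02} G. Brassard, P. H{\o}yer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305 (2002).
\bibitem{CW13} A. Childs, N. Wiebe. Product formulas for exponentials of commutators. J. Math. Phys. 54 (2013).
\bibitem{DS26} A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I. arXiv:2610.16705.
\bibitem{DAM17} Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. Inf. Inference 6 (2017).
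\bibitem{FGG14} E. Farhi, J. Goldstone, S. Gutmann. A quantum approximate optimization algorithm. arXiv:1411.4028.
\bibitem{GSLW19} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{Has20} M. Hastings. Classical and quantum algorithms for tensor principal component analysis. Quantum 4 (2020).
\bibitem{Has26} M. Hastings. Accelerating classical and quantum tensor PCA. arXiv:2602.10366.
\bibitem{HOB26} D. Herman et al. The power of depth in QAOA. arXiv:2612.17208.
\bibitem{KBL22} G. Ko{\ss}mann et al. Deep-circuit QAOA. arXiv:2210.12406.
\bibitem{KX25} P. Kothari, J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.
\bibitem{Llo18} S. Lloyd. Quantum approximate optimization is computationally universal. arXiv:1812.11075.
\bibitem{MR14} A. Montanari, E. Richard. A statistical model for tensor PCA. NeurIPS 2014.
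\bibitem{MBZ20} M. Morales, J. Biamonte, Z. Zimbor\'as. On the universality of the quantum approximate optimization algorithm. arXiv:1909.03123.
\bibitem{OAI26} OpenAI. QAOA attains the SK ground-state energy in the thermodynamic-first limit. Preprint, github.com/openai/math, 2026.
\bibitem{SOKB25} A. Schmidhuber, R. O'Donnell, R. Kothari, R. Babbush. Quartic quantum speedups for planted inference. Phys. Rev. X 15 (2025).
\bibitem{Suz91} M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. J. Math. Phys. 32 (1991).
\bibitem{VKL99} L. Viola, E. Knill, S. Lloyd. Dynamical decoupling of open quantum systems. Phys. Rev. Lett. 82 (1999).
\bibitem{WEM19} A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS 2019.
\bibitem{Whi32} H. Whitney. Congruent graphs and the connectivity of graphs. Amer. J. Math. 54 (1932).
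\bibitem{ZBM24} L. Zhou, J. Basso, S. Mei. Statistical estimation in the spiked tensor model via the quantum approximate optimization algorithm. arXiv:2402.19456.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

In the appendices $n$ is large, and $\poly(n)$ has a degree depending only on $q$. A \emph{word} is a product of QAOA layers with instance-independent angles in $[-1,1]$. We ignore global phases.

\subsection{Addressed gates}

Let $L=n^{2q+1}$. For a $q$-set $S$, let $\phi_S\in[-\pi,\pi)$ be $2^qc_S$ reduced modulo $2\pi$. The \emph{label} of $S$ is $\lceil L|\phi_S|/\pi\rceil$, and its \emph{sign} is $\sigma_S=\sgn\phi_S$. Call an instance \emph{regular} if
\begin{itemize}
\item all labels are distinct,
\item every $\phi_S$ is at distance at least $L^{-3}$ from $(\pi/L)\mathbb Z$, and
\item $|c_S|\le n^{2q+1}$ for all $|S|\le q$.
\end{itemize}
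Given $u$, the $\phi_S$ are independent with densities at most $1$. By \eqref{eq:law} and a union bound, the instance is regular with probability $1-O(1/n)$.

An \emph{address} is a pair $\alpha=(a,a')\in[L]^2$. On a regular instance, $\alpha$ is \emph{occupied} if there are $q$-sets $S,S'$ with labels $a,a'$ that meet in exactly one site $j$. In that case we put
\[
j(\alpha)=j,\qquad S(\alpha)=S,\qquad P_\alpha=X_j,\qquad Q_\alpha=\sigma_SZ_S .
\]
Otherwise $P_\alpha=Q_\alpha=0$. Let $b_{\alpha'\alpha''}$ be $1$ if $\alpha'$ and $\alpha''$ are occupied and $j(\alpha')=j(\alpha'')$, and $0$ otherwise. The \emph{addressed gates} are $e^{-itH}$ with $|t|\le\pi$ and
\[
H=b_{\alpha'\alpha''}P_\alpha\qquad\text{or}\qquad H=b_{\alpha'\alpha''}Q_\alpha .
\]

The operator $\widehat N=(n-B)/2$ counts \emph{excitations}, that is, qubits in the state $\ket-$. Let $\rho>0$ be the absolute constant of Lemma~\ref{lem:scramble} below. Write $\Pi_d$ for the spectral projector onto $\widehat N\le\rho n-d$. Theorem~\ref{thm:sim} rests on two lemmas, proved in Appendices~\ref{app:gates} and~\ref{app:logic}.

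\begin{lemma}[Addressed gates from QAOA layers]\label{lem:gates}
Fix an integer $r\ge1$. For each addressed gate $e^{-itH}$ and each $\eta\in(0,1)$, there is a word $V$ of depth at most $C_r\poly(n)\,\eta^{-1/r}$ such that
\[
\EV\big[\mathbf 1_{\rm regular}\,\|(V-e^{-itH})\Pi_{2q}\|\big]\le\eta+e^{-n/25}.
\]
\end{lemma}

\begin{lemma}[Ordering the sites]\label{lem:logic}
Each regular instance determines a permutation $\pi_0$ of $[n]$ with the following property. For each $t$, each $i\in[n]$ and each $q$-set $I$, the unitaries
\[
e^{-itX_{\pi_0(i)}}\qquad\text{and}\qquad e^{-it\sigma_{\pi_0(I)}Z_{\pi_0(I)}}
\]
are exact products of $\poly(n)$ addressed gates. The addresses and times in these products do not depend on the instance. Every initial segment of such a product acts on at most $2q$ sites.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sim}(a)}

We first build an ideal circuit from addressed gates and cost layers, assuming that the instance is regular. Draw a uniform permutation $\nu$ and a uniform $\xi\in\{\pm1\}^n$ as part of the schedule, and renumber the sites by $\pi_0\circ\nu$.

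Call $H$ \emph{available} if, for $|t|\le\pi$, the unitary $e^{-itH}$ is an exact product of $\poly(n)$ addressed gates and cost layers, listed independently of the instance. By Lemma~\ref{lem:logic}, every $X_i$ is available, and so is $\sigma_SZ_S$ for $|S|=q$.

\paragraph{Step 1: single couplings.}
We use refocusing, as in dynamical decoupling \cite{VKL99}. For $S\neq\emptyset$, M\"obius inversion gives
\begin{equation}\label{eq:refocus}
c_SZ_S=\sum_{S'\supseteq S,\ |S'|\le q}(-1)^{|S'\setminus S|}\,2^{-|S'|}\sum_{A\subseteq S'}(-1)^{|A|}X_A\Ch X_A .
\end{equation}
The terms commute, so $c_SZ_S$ is available. When using \eqref{eq:refocus}, we split $t$ into $\poly(n)$ equal pieces, so that within each piece the norms of the exponents sum to at most one.

\paragraph{Step 2: logical qubits.}
If $P$ is a Hermitian involution that anticommutes with $H$, then $e^{i\pi P/4}He^{-i\pi P/4}=iPH$. Let $H$ be a real multiple of a $Z$-string, and let $G,G'$ be signed $Z$-strings. Suppose that all three are available and that their supports share a site $j$. Conjugating successively with $P=X_j,G,G',X_j$ maps
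\[
H\mapsto iX_jH\mapsto-GX_jH\mapsto-iG'GX_jH\mapsto G'GH .
\]
So the \emph{triple product} $G'GH$ is available.

Call the last $q$ sites \emph{anchors}. Let $o=n-q+1$ be the first anchor and $R$ the set of the others. For $k\notin R$, put $G_k=\sigma_{R\cup\{k\}}Z_{R\cup\{k\}}$. The ideal circuit begins with $e^{i\pi X_n/4}e^{i\pi G_o/4}$. This unitary acts only on the anchors and conjugates $X_n$ to $G_o$, so it prepares a state with $G_o=1$.

All the logical gates below commute with the $Z$ operators of the anchors. We may therefore condition on the anchor values $z_j$. Put $s_j=z_j$ for anchors, and $s_k=\sigma_{R\cup\{k\}}z_R$ for $k\le n-q$. The operators $X_k$ and $\bar Z_k=s_kZ_k$ define $n-q$ logical qubits, all in the state $\ket+$. Moreover,
\[
G_k=\bar Z_k,\qquad G_kG_lG_o=\bar Z_k\bar Z_l .
\]
Both are available. Together with the $X_k$, they give any logical two-qubit gate exactly, using $O(1)$ rotations.

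If $S$ contains a site that is not an anchor, then $c_SZ_S=c_Ss_S\bar Z_{S\cap[n-q]}$. Otherwise we use the triple product
\[
(G_1G_2G_o)\,G_o\,c_SZ_S=c_Ss_S\bar Z_1\bar Z_2 .
\]
In either case, conjugation by $O(q)$ logical Clifford gates makes $c_Ss_S\bar Z_k$ available for every $k$. Finally, we replace $s$ by the coordinatewise product $s\xi$. This only changes the signs of some rotation angles, in a way known to the schedule.

\paragraph{Step 3: the ideal output.}
The ideal circuit now runs $\mathcal A$ on the first $m$ logical qubits, with couplings $c_Ss_S$. Given the instance, $\pi_0\circ\nu$ is uniform. Given also $\nu$ and the anchor values, $s$ is uniform. The model is invariant under signed permutations. Hence the couplings $c_Ss_S$ and the signal $u'_j=s_ju_j$, in the new numbering, have the original joint law.

The measured bits satisfy $z_ku_k=x_ku'_k$ for $k\le m$. The other $n-m-q$ logical qubits, which we call \emph{idle}, give independent uniform bits. The ideal overlap is therefore $(m/n)\Ra$ plus a term of $L^2$ norm $O(n^{-1/2})$. Excluding irregular instances changes expectations by $O(1/n)$.

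\paragraph{Step 4: replacing the addressed gates.}
Take $c_*=\min(\rho/2,1/30)$. The ideal circuit has $T'\le\poly(n)T$ addressed gates and cost layers. Before each of them, the ideal state has the form $Ue^{-iD}\psi$, where
\begin{itemize}
\item $\psi$ equals $\ket+$ outside $m+O(q)$ sites,
\item $U$ acts on $O(q)$ sites, and
\item $D$ is a polynomial of degree at most $q$ in the $Z_j$, with $\|D\|\le1$, coming from an unfinished piece of \eqref{eq:refocus}.
\end{itemize}
Truncating the series of $e^{-iD}$ at order $\lfloor\rho n/(4q)\rfloor$ shows that this state is within $e^{-n}$ of the range of $\Pi_{2q}$.

Replace each addressed gate by its word from Lemma~\ref{lem:gates}, with $\eta=1/(nT')$ and $r\ge1/\zeta$. Telescope so that each error acts on an ideal state. The expected distance between the real and ideal final states, on regular instances, is at most
\[
T'(\eta+e^{-n/25}+2e^{-n})=O(1/n).
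\]
The depth is at most $C_r\poly(n)\,T'(nT')^{1/r}$. For large $n$ this is less than $n^\kappa T^{1+\zeta}-1$, with $\kappa$ depending only on $q$. So (a) holds on average over $(\nu,\xi)$, and hence for some fixed choice. \qed

\subsection{Proof of Theorem~\ref{thm:sim}(b)}

Append to the random schedule one layer with $\gamma=\pi/(4q\lambda_n\mu^{q-1})=o(1)$ and $\beta=\pi/4$. It suffices to analyze this layer on the ideal state.

The sites that are not idle contribute at most $\mu+o(1)$ to $|\Rq|$. Measuring them before the cost layer does not change the reduced state of the idle qubits. So we condition on their values, which determine $\Ra$. The idle qubits are still in $\ket+$. For an idle site $j$, the final bit has conditional mean $\EV_z\sin(2\gamma h_j(z))$, where $z$ is uniform on the idle sites and
\[
h_j(z)=\tfrac12\big(C(z)|_{z_j=1}-C(z)|_{z_j=-1}\big)
=q\lambda_nu_j\Big[\big(\langle u,z\rangle/n\big)^{q-1}+O(1/n)\Big]+w_j(z).
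\]

For fixed $z$, the noise vector $w(z)$ is centered Gaussian. For a unit vector $v$,
\[
{\rm Var}\langle v,w(z)\rangle=n^{-(q-1)}\sum_SN_S\Big(\sum_{j\in S}v_jz_j\Big)^2\le q^2,
\]
because $\sum_{S\ni j}N_S\le qn^{q-1}$. Gaussian concentration and a union bound give $\max_z\|w(z)\|^2=O(n)$ with high probability. This bound is uniform in $z$, so it applies even though the conditioned bits depend on $W$. It gives $\frac1n\sum_j|\gamma w_j(z)|=o(1)$.

We also have $\langle u,z\rangle/n=\mu\Ra+o(1)$ in mean. The idle sites thus contribute an overlap whose conditional mean is $(1-\mu)\sin(\frac\pi2\Ra^{q-1})+o(1)$. Now use $|\sin(\pi x/2)|\ge|x|$ on $[-1,1]$, apply Jensen's inequality, and fix $(\nu,\xi)$ by averaging. \qed

\section{Proof of Lemma~\ref{lem:gates}}\label{app:gates}

Let $F_1,\dots,F_6\subseteq[k]$ be $q$-sets, with $k\le6q$ and $1\in F_1$. Let $g$ be a real trigonometric polynomial in six variables, with integer frequencies and coefficients bounded by $\poly(n)$. We consider two cases: $g$ is even in every variable, or $g$ is odd in the first variable and even in the rest. The associated \emph{pattern Hamiltonian} is
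\begin{equation}\label{eq:pattern}
H_g=\sum_{j:[k]\hookrightarrow[n]}g\big(2^qc_{j(F_1)},\dots,2^qc_{j(F_6)}\big)\cdot
\begin{cases}X_{j(1)}&\text{in the even case},\\ Z_{j(F_1)}&\text{in the odd case}.\end{cases}
\end{equation}

A \emph{scrambling term} is an operator
\begin{equation}\label{eq:scr}
\ket{y'}\!\bra{y}_J\otimes\exp\Big(i\sum_S\tau_{S\cap J}\,c_S\,Z_{S\setminus J}\Big).
\end{equation}
Here $|J|=O(1)$ and $y,y'\in\{\pm1\}^J$. The numbers $\tau_A$, for $A\subseteq J$, are integers, and $\tau_A\ne0$ for some $A$ with $1\le|A|\le2$. None of these data depend on the instance. Finally, put $B(t)=e^{it\Ch}Be^{-it\Ch}$.

\begin{lemma}[Pattern Hamiltonians from commutators]\label{lem:pattern}
There is a linear combination of nested commutators of the operators $B(t)$, $t\in\mathbb Z$, that equals $H_g$ plus a linear combination of scrambling terms. The commutators have degree $O(1)$. The numbers of terms, the coefficients and the times are bounded by $\poly(n)$ and do not depend on the instance.
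\end{lemma}

\begin{lemma}[Scrambling creates many excitations]\label{lem:scramble}
There is an absolute constant $\rho>0$ such that, for $q\ge3$ and large $n$, every scrambling term $O$ satisfies $\EV\|\Pi_0O\Pi_0\|\le e^{-n/20}$.
\end{lemma}

\begin{lemma}[Product formulas; cf.\ \cite{Suz91,CW13}]\label{lem:product}
Let $\mathcal G$ be a sum of $M$ nested commutators of degree at most $d$ in anti-Hermitian contractions $A_j$, with real coefficients of modulus at most $\Lambda$, where $\Lambda\ge1$. For each integer $r\ge1$ and $\eta\in(0,1)$, the unitary $e^{\mathcal G}$ is within $\eta$ of a product of at most $C_{r,d}\,M^3\Lambda^2\eta^{-1/r}$ factors $e^{sA_j}$ with $|s|\le1$. The list of pairs $(s,j)$ does not depend on the matrices.
\end{lemma}

We first deduce Lemma~\ref{lem:gates}. On a regular instance, $b_{\alpha'\alpha''}P_\alpha$ is the sum of $X_{S_1\cap S_2}$ over all tuples of $q$-sets $(S_1,\dots,S_6)$ that have six prescribed labels and satisfy
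\[
|S_1\cap S_2|=|S_3\cap S_4|=1,\qquad S_3\cap S_4=S_5\cap S_6 .
\]
The same holds for $b_{\alpha'\alpha''}Q_\alpha$, with summand $\sigma_{S_1}Z_{S_1}$. The tuples with these intersections form $O(1)$ orbits under permutations of $[n]$. Each orbit is covered evenly by the images of one tuple $(F_1,\dots,F_6)$ with $F_1\cap F_2=\{1\}$. So $H$ is a combination of $O(1)$ sums of the form \eqref{eq:pattern}, in which $g$ is a product of six periodic step functions.

Convolve each step function with the probability density proportional to $(1+\cos x)^D$, for a sufficiently large $D=\poly(n)$. This preserves parity and gives a trigonometric polynomial bounded by one. At distance at least $L^{-3}$ from the jumps, the error is at most $e^{-n}$. We obtain a combination $H'$ of pattern Hamiltonians with $\|H-H'\|\le\poly(n)e^{-n}$ on regular instances.

Apply Lemma~\ref{lem:pattern} to $H'$, and let $H''$ be the Hermitian part of the resulting combination of commutators. By Lemma~\ref{lem:scramble},
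\begin{equation}\label{eq:compress}
\EV\|\Pi_0(H''-H')\Pi_0\|\le\poly(n)\,e^{-n/20}.
\end{equation}
With $\vartheta_l=2\pi l/(2n+1)$, define the filter
\[
\mathcal F(O)=\frac1{2n+1}\sum_{l=0}^{2n}\Big(\sum_{|h|\le q}\cos(h\vartheta_l)\Big)\,e^{i\vartheta_l\widehat N}Oe^{-i\vartheta_l\widehat N}.
\]
It keeps exactly those blocks of $O$ that change $\widehat N$ by at most $q$. Therefore
\[
\mathcal F(H')=H',\qquad \mathcal F(O)\Pi_q=\mathcal F(\Pi_0O\Pi_0)\Pi_q,\qquad\|\mathcal F(O)\|\le(2q+1)\|O\| .
\]
Put $\widetilde H=\mathcal F(H'')$. On a regular instance $H$ acts on at most $q$ sites, so $e^{-isH}$ maps the range of $\Pi_{2q}$ into that of $\Pi_q$. Duhamel's formula and \eqref{eq:compress} give
\[
\EV\big[\mathbf 1_{\rm regular}\|(e^{-it\widetilde H}-e^{-itH})\Pi_{2q}\|\big]
\le\pi\,\EV\big[\mathbf 1_{\rm regular}\|(\widetilde H-H)\Pi_q\|\big]\le e^{-n/25}.
\]

Nested commutators of anti-Hermitian matrices are anti-Hermitian. Hence $-it\widetilde H$ is a real combination of $\poly(n)$ nested commutators of the contractions
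\[
\tfrac in\,e^{i\vartheta_l\widehat N}B(t')e^{-i\vartheta_l\widehat N},\qquad|t'|\le\poly(n),
\]
with coefficients bounded by $\poly(n)$. Each exponential of such a contraction is exactly a word of depth $\poly(n)$. Lemma~\ref{lem:product} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:pattern}}

For a directed edge $e=(e^-,e^+)$ of the hypercube $\{\pm1\}^n$, write $\bar e$ for its reversal, and put
\[
E_e=\ket{e^+}\!\bra{e^-},\qquad D_e=[E_e,E_{\bar e}],\qquad\omega(e)=\Ch(e^+)-\Ch(e^-).
\]
Let $(e,f)\in\{0,\pm1,\pm2\}$ be the inner product of $\ket{e^+}-\ket{e^-}$ with $\ket{f^+}-\ket{f^-}$. Then
\begin{equation}\label{eq:edges}
B(t)=\sum_ee^{it\omega(e)}E_e,\qquad[D_e,E_f]=(e,f)\,E_f .
\end{equation}

\paragraph{Step 1: inner products recognize subcubes.}
Let $\mathcal V$ be the edge set of the model cube $\{0,1\}^k$, with edges oriented upward. Let $v_0$ be the edge that leaves $0$ in direction $1$. Call a family of directed edges $(e_v)_{v\in\mathcal V}$ a \emph{copy} if $(e_v,e_{v'})=(v,v')$ for all $v\ne v'$.

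We claim that copies correspond bijectively to triples $(z,j,\epsilon)$, where $z\in\{\pm1\}^n$, $j:[k]\hookrightarrow[n]$ and $\epsilon=\pm1$. The triple embeds the model cube with origin $z$ and directions $j(1),\dots,j(k)$, and reverses all edges if $\epsilon=-1$. Distinct triples clearly give distinct copies.

The converse is a case of Whitney's line graph argument \cite{Whi32}. In a copy, the $e_v$ are distinct as undirected edges, and two of them meet exactly when their models do. The hypercube has no triangles, so the images of the edges at a model vertex $x$ share a unique vertex $\varphi(x)$. If $x$ and $x'$ are adjacent, some edge at $x$ is disjoint from some edge at $x'$, so $\varphi(x)\ne\varphi(x')$. Thus $\varphi$ is a graph homomorphism that is injective on edges.

It follows that $\varphi$ maps squares to squares. So all model edges in direction $i$ are mapped to a single direction $j(i)$, and these directions are distinct. Finally, the nonzero inner products force edges that meet to agree on whether they are reversed. The model cube is connected, so there is one global sign $\epsilon$.

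For each pair $\{v,v'\}$, take the Lagrange polynomial on $\{0,\pm1,\pm2\}$ that indicates the value $(v,v')$. Let $\chi$ be the product of these polynomials, evaluated at the $(e_v,e_{v'})$. Then $\chi$ is the indicator of copies. When $v$ and $v'$ meet, their factor has no constant term. Hence each monomial of $\chi$, read as a multigraph on $\mathcal V$, is connected.

\paragraph{Step 2: subcubes determine couplings.}
For $h\in[6]$ choose $i_h\in F_h$, and define
\[
\Phi_h=-\sum_{A\subseteq F_h\setminus\{i_h\}}(-1)^{|A|}\,\omega\big(e_{(A,\,A\cup\{i_h\})}\big),
\]
where model vertices are identified with subsets of $[k]$. On the copy $(z,j,\epsilon)$, this is a $q$-fold difference of the degree-$q$ polynomial $\Ch$. It equals $\epsilon\,2^qc_{j(F_h)}z_{j(F_h)}$.

For fixed $j$, we have
\[
\sum_{z,\epsilon}E_{e_{v_0}}=2X_{j(1)},\qquad\sum_{z,\epsilon}\epsilon\,z_{j(F_1)}D_{e_{v_0}}=-4Z_{j(F_1)} .
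\]
By the parity of $g$, it follows that
\begin{equation}\label{eq:target}
H_g=\sum_{(e_v)}\chi\cdot g(\Phi_1,\dots,\Phi_6)\cdot
\begin{cases}\frac12E_{e_{v_0}}&\text{in the even case},\\[2pt]-\frac14D_{e_{v_0}}&\text{in the odd case},\end{cases}
\end{equation}
where the sum is over all families of directed edges. We expand $\chi$ into monomials and $g$ into Fourier modes, and treat one monomial and one mode at a time.

\paragraph{Step 3: a connected monomial is a commutator.}
Take a spanning tree of the monomial's multigraph, rooted at $v_0$. For each remaining edge $\{v,v'\}$, attach to $v$ a new leaf that duplicates $v'$. Give each node $x$ of the resulting tree two edge variables $f_x,f'_x$. If $x$ has children $x_1,\dots,x_l$, define recursively
\[
U_x=[U'_{x_1},[\cdots[U'_{x_l},E_{f_x}]\cdots]],\qquad U'_x=[U_x,E_{f'_x}].
\]
Let $\cL$ be $U_{v_0}$ in the even case, where $f'_{v_0}$ is omitted, and $U'_{v_0}$ in the odd case. This is a nested commutator of some degree $d=O(1)$, in which each variable occurs once.

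Put $e_v=f_v$ for $v\in\mathcal V$. Consider the \emph{constraints} $f'_x=\bar f_x$, and $f_x=f_v$ whenever $x$ duplicates $v$. If all of them hold, then \eqref{eq:edges} and induction on the tree show that $\cL$ equals the monomial times $E_{e_{v_0}}$ or $D_{e_{v_0}}$, respectively.

\paragraph{Step 4: violated constraints scramble.}
Rename the variables $f_1,\dots,f_d$, and write $\omega=(\omega(f_1),\dots,\omega(f_d))$. The Fourier mode has the form $e^{it^{(0)}\cdot\omega}$, with $t^{(0)}\in\mathbb Z^d$ bounded by $\poly(n)$. Number the constraints $l=1,2,\dots$. Define $t^{(l)}\in\mathbb Z^d$ so that $t^{(l)}\cdot\omega$ is the linear form $\omega(f)-\omega(f')$ for a constraint $f'=f$, and $\omega(f)+\omega(f')$ for a constraint $f'=\bar f$. Put
\[
t=t^{(0)}+\sum_{l\ge1}\Omega^{\,l}\,t^{(l)},\qquad\Omega=4\|t^{(0)}\|_1+10 .
\]
By multilinearity,
\[
\cL\big(B(t_1),\dots,B(t_d)\big)=\sum_{f_1,\dots,f_d}e^{it\cdot\omega}\,\cL(E_{f_1},\dots,E_{f_d}).
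\]
When all constraints hold, $t\cdot\omega=t^{(0)}\cdot\omega$. These assignments give exactly the required part of \eqref{eq:target}.

For the other assignments, expand $\cL$ into ordered products. A nonzero product is a walk. It is specified by its sequence of directions, which form a set $J$, by its starting point $y$ on $J$, and by its fixed coordinates outside $J$. The constraints do not depend on those fixed coordinates. Summing over them gives an operator of the form \eqref{eq:scr}, with
\[
\tau_A=\sum_{l\ge0}\Omega^{\,l}\tau^{(l)}_A,\qquad\tau^{(l)}_A=\sum_{h=1}^dt^{(l)}_h\,\partial_Af_h,\qquad\partial_Af=(f^+)_A-(f^-)_A .
\]

A directed edge of $\{\pm1\}^J$ is determined by the numbers $\partial_Af$ with $1\le|A|\le2$. Indeed, singletons give its direction and orientation, and pairs give its other coordinates. Also $\partial_A\bar f=-\partial_Af$. So if constraint $l$ fails, then $\tau_A^{(l)}\ne0$ for some such $A$. All the digits $\tau_A^{(l)}$ are integers of modulus less than $\Omega/2$, so $\tau_A\ne0$. The operator is therefore a scrambling term. There are $O(n^d)$ of these for each monomial and mode. \qed

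\subsection{Proof of Lemma~\ref{lem:scramble}}

Let $n'=n-|J|$. Write the diagonal factor in \eqref{eq:scr} as
\[
e^{i\Theta(Z)}=\sum_{I\subseteq J^c}a_IZ_I,\qquad a_I=\EV_z\big[e^{i\Theta(z)}z_I\big].
\]
Fix $A$ with $1\le|A|\le2$ and $\tau_A\ne0$. Since $q\ge3$, we have $q-|A|\ge1$.

Suppose that $z$ and $z'$ differ in between $n'/4$ and $3n'/4$ coordinates. Then at least $n'/4$ sets $R\subseteq J^c$ of size $q-|A|$ have $z_R\ne z'_R$: take one coordinate where they differ, together with a fixed set of coordinates where they agree. The corresponding couplings $c_{A\cup R}$ have variance $q!$. So, given $u$, the Gaussian variable $\Theta(z)-\Theta(z')$ has variance at least $n'$.

By Hoeffding's inequality, the other pairs $(z,z')$ have probability at most $2e^{-n'/8}$. For every $I$, we conclude that
\[
\EV\big[|a_I|^2\mid u\big]\le\EV_{z,z'}\Big|\EV\big[e^{i(\Theta(z)-\Theta(z'))}\mid u\big]\Big|\le e^{-n'/2}+2e^{-n'/8}.
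\]
The operator $Z_I$ flips the $X$ eigenvalue of every site in $I$. So terms with $|I|>2\rho n$ vanish between two copies of $\Pi_0$. Hence
\[
\EV\|\Pi_0O\Pi_0\|\le\sqrt3\,e^{-n'/16}\sum_{h\le2\rho n}\binom nh ,
\]
which is at most $e^{-n/20}$ if $\rho$ is small enough. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

Let $\cL$ be a nested commutator of degree $d'\le d$. A free nilpotent Lie group is generated by the one-parameter subgroups of its generators. So some fixed finite product of exponentials of the generators agrees with $e^{\cL}$, as a formal series, through degree $d'(r+1)$. Scale the generators by $|s|^{1/d'}$, and invert the product if $s<0$. By Taylor's theorem, this approximates $e^{s\cL(A)}$ to $O_{r,d}(|s|^{r+1})$ for $|s|\le1$, uniformly in the dimension.

A Suzuki formula of order at least $r$ approximates $e^{\mathcal G/h}$ by $O_r(M)$ exponentials of the individual terms, with error $O_{r,d}((M\Lambda/h)^{r+1})$. Replace each of these exponentials as above, and repeat $h$ times. The total error is $O_{r,d}((M\Lambda)^{r+1}h^{-r})$, and there are $O_{r,d}(Mh)$ factors. Take $h$ to be a large constant times $(M\Lambda)^2\eta^{-1/r}$. \qed

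\section{Proof of Lemma~\ref{lem:logic}}\label{app:logic}

We use Barrington's argument \cite{Bar89} in $SU(2)$, as in \cite{AMP02}. If $\alpha$ is occupied, then $P_\alpha$ and $Q_\alpha$ are anticommuting Hermitian involutions. They define a homomorphism $U\mapsto U_\alpha$ from $SU(2)$ to the unitaries on $S(\alpha)$. If $\alpha$ is vacant, put $U_\alpha=1$.

Say that a Boolean function $b$ of the instance has \emph{cost} at most $h$ if, for all $U$ and $\alpha$, the unitary $(U_\alpha)^b$ is an instance-independent product of at most $h$ addressed gates with target $\alpha$. By the Euler decomposition, each bit $b_{\alpha'\alpha''}$ has cost at most $3$. So does the constant $1$, by using $b_{\alpha\alpha}$.

Negation adds at most $3$ to the cost, since $U^{1-b}=U\,(U^{-1})^b$. Every $U\in SU(2)$ is a commutator $V_1V_2V_1^{-1}V_2^{-1}$, and then
\[
U^{bb'}=V_1^{b}\,V_2^{b'}\,V_1^{-b}\,V_2^{-b'} .
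\]
So a conjunction costs at most four times the larger of the two costs. Consequently, any formula of depth $O(\log n)$ in the bits $b_{\alpha'\alpha''}$ has cost $\poly(n)$. Counting has formulas of logarithmic depth, so this includes constant-depth circuits with counting gates of fan-in $\poly(n)$.

Order the addresses lexicographically. Call $\alpha$ \emph{leading} if $b_{\alpha\alpha}=1$ and $b_{\alpha'\alpha}=0$ for all $\alpha'<\alpha$. Every site is the intersection of two $q$-sets, so it has exactly one leading address. Let $\pi_0(i)$ be the site of the $i$-th leading address. The predicate $\mathrm{rank}_{i,\alpha}$, which says that $\alpha$ is this address, has polynomial cost. Then
\[
e^{-itX_{\pi_0(i)}}=\prod_\alpha\big(e^{-itP_\alpha}\big)^{\mathrm{rank}_{i,\alpha}} .
\]

The set with label $a$ contains $\pi_0(i)$ exactly when $\mathrm{rank}_{i,\alpha'}\,b_{\alpha',(a,a')}=1$ for some $\alpha'$ and $a'$. So the predicate ``$\alpha$ is the first occupied address with $S(\alpha)=\pi_0(I)$'' also has polynomial cost. Using it with $Q_\alpha$ gives the second unitary.

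In both products, the block for $\alpha$ acts within $S(\alpha)$, and all completed blocks but one equal the identity. An initial segment therefore acts on at most $2q$ sites. \qed

\section{Proof of Theorem~\ref{thm:kik}}\label{app:kik}

We construct a query circuit and apply Theorem~\ref{thm:sim}(b). The guiding state and sample splitting follow \cite{Has20,SOKB25}, and the rounding follows \cite{WEM19}. We give the details because we need recovery without a logarithmic loss and with $o(n)$ qubits of workspace. All random choices are hard-wired into the circuit and are fixed by averaging at the end. Let $\epsilon>0$ be small in terms of $\delta$, and let $a<\min(a_0,1/3)$.

\subsection{Subroutines}

We use three standard primitives, each with error parameter $\eta$.
\begin{enumerate}
\item \emph{Spectral filtering} \cite{GSLW19}. Let $M$ be real symmetric, with at most $\Delta$ nonzero entries per row, each of modulus at most $n$. Given $0<x_0<x_1\le\Delta n$, one can block-encode $f(M)$ for a real $f$ with $|f|\le1$, $|f|\le\eta$ below $x_0$, and $f\ge\frac12$ above $x_1$. This takes $O\big(\frac{\Delta n}{x_1-x_0}\log\frac1\eta\big)$ calls to routines that locate and evaluate entries.
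\item \emph{Fixed-point amplification} \cite{GSLW19}. If a unitary produces a flagged component of norm at least $w$, the normalized component can be prepared with $O(w^{-1}\log\frac1\eta)$ calls to the unitary and its inverse.
\item \emph{Amplitude estimation} \cite{BHMT02}. The expectation of a block-encoded contraction in a prepared state can be estimated to accuracy $w$ with $O(w^{-1}\log\frac1\eta)$ calls.
\end{enumerate}
We take $\eta=n^{-O(\ell)}$ small enough that all approximation errors sum to $o(1)$. These primitives then use $(\ell\log n)^{O(1)}$ qubits.

\subsection{The circuit}

\paragraph{Reading the data.}
For $|S|=q$, the variable $c_S/\sqrt{q!}$ has unit variance and mean $\sqrt{q!}\,\lambda_nn^{-(q-1)/2}u_S$. Let
\[
\theta=K_1n^{-q/4}\ell^{1/2-q/4},
\]
where $K_1=K_1(q,\epsilon)\ge2$ is large, and take $K=K_1$. Mixing with hard-wired Gaussian noise reduces the mean to $\sqrt2\,\theta u_S$ and keeps unit variance. Now add and subtract a further standard Gaussian, and divide by $\sqrt2$. This gives two samples with law $\cN(\theta u_S,1)$, which are independent given $u$. Let $y_S$ and $y'_S$ be these samples rounded to the nearest multiple of $n^{-2q}$.

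With probability $1-o(1)$, all samples are at most $n/2$ in modulus and at least $n^{-3q-1}$ from the rounding boundaries. Phase estimation with the query gates, followed by taking medians and uncomputing, then computes $y_S$ or $y'_S$ reversibly with error $\eta$. Looping over $S$ gives access to the entries in superposition. Each access uses $\poly(n)$ gates and $(\ell\log n)^{O(1)}$ qubits.

\paragraph{The matrix.}
Let $M=\cK(y)$, $N=\binom n\ell$ and $\Delta=\binom\ell{q/2}\binom{n-\ell}{q/2}$, so that $\Delta=\Theta((n\ell)^{q/2})$. Let $A$ be the adjacency matrix of the $\Delta$-regular graph that joins $I$ and $I'$ when $|I\triangle I'|=q$. Let $D={\rm diag}(u_I)$. By \eqref{eq:KX}, if $K_1$ is large enough then with high probability
\begin{equation}\label{eq:close}
\|M-\theta DAD\|\le\epsilon\,\theta\Delta .
\end{equation}

The unit vector $\psi_u=(u_I)_I/\sqrt N$ then satisfies $\langle\psi_u,M\psi_u\rangle\ge(1-\epsilon)\theta\Delta$, while $\|M\|\le(1+\epsilon)\theta\Delta$. So at least half of its spectral weight lies at or above $(1-3\epsilon)\theta\Delta$. Let $v$ be its normalized projection onto that spectral subspace. Then $\langle v,\psi_u\rangle\ge1/\sqrt2$, and $v$ is independent of $y'$ given $u$.

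\paragraph{The guiding state.}
Put $r=\ell/q$. Let $\mathcal J$ be the isometry that maps $\ket I$ to the uniform superposition of the ordered partitions of $I$ into $r$ sets of size $q$. Write $y'=\bar y+e$, where $\bar y=\EV[y'\mid u]$. Then $\bar y_S=\tilde\theta u_S$ with $|\tilde\theta-\theta|\le n^{-2q}$. The $e_S$ are independent and centered, with variance at most $2$.

Since $\ell^2=o(n)$, a fraction $1-o(1)$ of all $r$-tuples of $q$-sets are disjoint. So, given $u$ and $y$,
\[
\EV\langle\mathcal Jv,y'^{\otimes r}\rangle=\langle\mathcal Jv,\bar y^{\otimes r}\rangle=(1-o(1))\,\|\bar y\|^r\,\langle v,\psi_u\rangle .
\]
Contracting $\mathcal Jv$ with $r-s$ copies of $\bar y$ gives a symmetric tensor of norm at most $\|\bar y\|^{r-s}$ that vanishes on repeated indices. The terms of different degrees in $e$ are therefore orthogonal, and
\[
{\rm Var}\langle\mathcal Jv,y'^{\otimes r}\rangle\le\sum_{s=1}^r\binom rs^2s!\,2^s\|\bar y\|^{2(r-s)}
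\le\|\bar y\|^{2r}\big(e^{2r^2/\|\bar y\|^2}-1\big)=o(\|\bar y\|^{2r}).
\]
The last step uses $\|\bar y\|^2=\Theta(\ell(n/\ell)^{q/2})$. With high probability we also have $\|\bar y\|/\|y'\|\ge\theta/2$. By Chebyshev's inequality, the state $\Gamma=(y'/\|y'\|)^{\otimes r}$ satisfies, with high probability,
\begin{equation}\label{eq:guide}
\langle v,\mathcal J^\dagger\Gamma\rangle\ge\tfrac12(\theta/2)^r\ge\tfrac12(n\ell)^{-\ell/4}.
\end{equation}

We prepare $\Gamma$ with $\poly(n)$ gates, using rotations computed from partial sums of the $y_S'^2$. To block-encode $\mathcal J^\dagger$, check that the sets are disjoint, and convert the tuple reversibly into its union and an ordered partition of $[\ell]$. Then undo the preparation of the uniform superposition of partitions. Apply the spectral filter with $x_0=(1-4\epsilon)\theta\Delta$ and $x_1=(1-3\epsilon)\theta\Delta$, and amplify. By \eqref{eq:guide}, this prepares the real unit vector
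\[
\varphi\propto f(M)\,\mathcal J^\dagger\Gamma
\]
with $\poly(n)(n\ell)^{\ell/4}$ gates. Its spectral weight below $x_0$ is $o(1)$. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:energy}
\langle\varphi,DAD\varphi\rangle\ge(1-6\epsilon)\Delta .
\end{equation}

\paragraph{Rounding.}
Let $A_1$ be the adjacency matrix for $|I\triangle I'|=2$, which has degree $\ell(n-\ell)$. Choose a uniform edge $(I,I')$ of $A_1$, and a uniform common neighbor $I''$ of $I$ and $I'$ in $A$. Such a neighbor exists: remove $q/2-1$ elements from $I\cap I'$ and add $q/2$ elements from outside $I\cup I'$. By symmetry, $(I,I'')$ and $(I',I'')$ are each uniform edges of $A$. Applying $(x+x')^2\le2x^2+2x'^2$ to the differences of $D\varphi$ along them gives
\[
1-\frac{\langle\varphi,DA_1D\varphi\rangle}{\ell(n-\ell)}\le4\Big(1-\frac{\langle\varphi,DAD\varphi\rangle}\Delta\Big)\le24\epsilon .
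\]

Define the voting matrix $V_{ij}=\sum_F\varphi_{F\cup\{i\}}\varphi_{F\cup\{j\}}$, where $F$ ranges over the $(\ell-1)$-sets that avoid $i$ and $j$. It is a Gram matrix with trace $\ell$, and $u^\top Vu=\ell+\langle\varphi,DA_1D\varphi\rangle$. Hence, for large $n$,
\[
\frac1{n^2}\sum_{i,j}\Big(\frac n\ell V_{ij}-u_iu_j\Big)^2\le2-\frac{2\,u^\top Vu}{n\ell}\le50\epsilon .
\]

Hard-wire a uniform threshold $b\in[-\frac12,\frac12]$, and put $x_j=\sgn(nV_{nj}/\ell-b)$. The law of $(u,V)$ and the events above are invariant under permutations of the sites. So Markov's inequality gives
\[
\Pr[x_j\ne u_nu_j]\le200\epsilon+o(1)\qquad\text{for every }j<n .
\]

With probability $1-O(1/n)$, every $nV_{nj}/\ell$ is at least $n^{-2}$ away from $b$. The entry $V_{nj}$ is the expectation in $\varphi$ of the partial permutation that replaces $j$ by $n$. Amplitude estimation therefore computes $x_j$, with error $\eta$, from $\poly(n)$ preparations of $\varphi$. We copy $x_j$ to the $j$-th qubit and uncompute, so the same workspace serves for every $j$.

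\subsection{Completing the proof}

If $a$ is small enough, the workspace has $(\ell\log n)^{O(1)}=o(n)$ qubits. Let $m=\lfloor\mu n\rfloor$ with $\mu=\min(c_*,\epsilon)$, and fill the $m-o(n)$ other qubits with the bits $x_j$. The circuit has size $T\le\poly(n)(n\ell)^{\ell/4}$, and
\[
\EV|\Ra|\ge1-400\epsilon-o(1).
\]
Fix its random choices by averaging. Theorem~\ref{thm:sim}(b) gives a fixed schedule of the stated depth with $\EV|\Rq|\ge1-O_q(\epsilon)$. Since $\EV[\Rq^2]\ge(\EV|\Rq|)^2$, the theorem follows when $\epsilon$ is small enough. \qed

\section{Proofs of the remaining results}\label{app:cor}

\subsection{Proof of Proposition~\ref{prop:unfold}}

Conjugation by any $X_A$ preserves the mixer and the initial state. It flips the coordinates of $\bar u$ in $A$ and preserves the law of the unfolded noise. So the law of $\langle\bar z,\bar u\rangle$ is the same for every $\bar u\in\{\pm1\}^N$, and we may take $\bar u$ to be uniform.

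The cost depends on the data only through
\[
\sqrt{n/2}\,\big(\overline Y+\overline Y^\top\big)=\sqrt{s/N}\;\bar u\bar u^\top+G,\qquad s=2\lambda_n^2/n^{(q-2)/2}\le1,
\]
where $G$ is a GOE matrix with unit off-diagonal variance. For $s\le1$ and the uniform binary prior, the minimum mean squared error per entry for $\bar u\bar u^\top$ tends to one \cite{DAM17}. Equivalently, $\EV\|\EV[\bar u\bar u^\top\mid\overline Y]\|_F^2=o(N^2)$. Cauchy--Schwarz now gives $\EV\langle\bar z,\bar u\rangle^2=o(N^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:equiv}}

A cost layer is a product of $O(n^q)$ queries, each conjugated by $O(q)$ CNOT gates. This proves the first statement.

For the converse, choose $b$ so that the circuit has at most $c_*bn$ qubits. In dimension $bn$ at SNR $b^{(q-1)/2}\lambda_n$, equation \eqref{eq:law} shows that
\[
c_S/N_S\sim\cN\big(\lambda_nn^{-(q-1)/2}u_S,\;1/N_S\big)\qquad\text{whenever }N_S>0 .
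\]
The count $N_S$ is nondecreasing in the dimension. So by rescaling the $c_S$ with $S\subseteq[n]$ and adding hard-wired Gaussian noise, we obtain an exact instance of dimension $n$ and SNR $\lambda_n$. Each of its queries costs $O(1)$ gates.

Run the given circuit on this instance. Its output is independent of the $u_k$ with $k>n$, so the additional bits do not reduce $\EV(\sum_kx_ku_k)^2$. Fix the added noise by averaging, and apply Theorem~\ref{thm:sim}(a). \qed

\subsection{Proof of Corollary~\ref{cor:barrier}}

Suppose that $\mathsf{NP}\subseteq\mathsf L/\mathrm{poly}$. Then $\mathsf P^{\mathsf{NP}}\subseteq\mathsf P/\mathrm{poly}$. Circuit evaluation is in $\mathsf{NP}$, so also $\mathsf P/\mathrm{poly}\subseteq\mathsf L/\mathrm{poly}$.

For $|S|=q$, let $y_S$ be $c_S$ rounded to the nearest multiple of $n^{-2q}$. Let $\hat u$ be the lexicographically first maximizer of $\sum_Sy_Sz_S$. Each bit of $\hat u$ is computable in $\mathsf P^{\mathsf{NP}}$, and hence in nonuniform logarithmic space. By Bennett's theorem \cite{Ben89}, it is computable reversibly in polynomial time and $O(\log^2n)$ space. The bits of the $y_S$ can be read by phase estimation, as in Appendix~\ref{app:kik}.

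With high probability, the noise and rounding change the objective by $O(n^{(q+1)/2})$, uniformly in $z$. The signal part is
\[
\lambda_nn^{(q+1)/2}\big[(\langle u,z\rangle/n)^q+O(1/n)\big].
\]
Comparing $\hat u$ with $u$ gives $|\langle\hat u,u\rangle|/n\to1$ in probability. By averaging and relabeling, the same holds on the first $c_*n-o(n)$ coordinates. So a polynomial-size query circuit on $\lfloor c_*n\rfloor$ qubits has $\EV[\Ra^2]\to1$. Theorem~\ref{thm:sim}(a) then gives weak recovery at polynomial depth, which proves the contrapositive. \qed

\end{document}
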